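\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ps}[2]{\left\langle{#1},{#2}\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumptions}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title[Free transport under non-convex potentials]{Free transport under non-convex potentials and application to critical matrix models}
\author{Claude}
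\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct transport maps between non-commutative laws without any convexity assumption. We first prove that if a tuple $X$ of $m$ bounded self-adjoint operators has Lipschitz conjugate variables, for instance if it solves the Schwinger--Dyson equation of a polynomial potential, then the free heat flow started from $X$ has a unique Lagrangian solution. This solution stays in the von Neumann algebra of $X$ and, once rescaled, converges in operator norm to a semicircular system. We then consider the self-adjoint polynomial multi-matrix models whose planar series converge absolutely. We show that the sum of the series is the law of a bounded tuple and that the transport is invertible, so that the model generates the free group factor $L(\F_m)$. This covers the critical point of every such model with non-negative weights in which each matrix enters a vertex of degree at least three. Strictly below the threshold of absolute convergence, the $C^*$-algebra is also that of a semicircular system.
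\end{abstract}

\maketitle

\section{Introduction}

\subsection{Free Fokker--Planck equation and transport maps}
The density of a one-dimensional log gas in an external potential $V$ evolves according to
\begin{equation}\label{eq:fp}
\partial_t\mu_t=\partial_x\left[\mu_t\left(\frac12V'-H\mu_t\right)\right],
\end{equation}
where $H\mu(x)=p.v.\int\frac{\mu(dy)}{x-y}$. Mustapha \cite{Mus} obtained rates of convergence to equilibrium for (\ref{eq:fp}) under several non-convex potentials. One of them, proposed by Biane and Speicher \cite{BS01}, is the non-confining quartic potential $V(x)=\frac{x^2}{2}+g\frac{x^4}{4}$, which he treats for $-\frac{1}{81+36\sqrt5}<g<0$. This potential has a stationary measure whose moments count planar maps, and which exists down to the critical value $g=-\frac1{12}$ \cite{BIPZ}.

The arguments of \cite{Mus} compare two measures through the increasing map that carries one onto the other. For several non-commuting variables the existence of a transport map is itself a problem, because an invertible one is an isomorphism of operator algebras. We study this problem for non-convex potentials, and in particular for the multi-matrix versions of the quartic example, up to and including their critical point.

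A \emph{tuple} is a family $X=(X_1,\dots,X_m)$ of bounded self-adjoint elements of a von Neumann algebra with a faithful normal tracial state $\tau$. Its \emph{law} is the functional $P\mapsto\tau(P(X))$ on $\cP=\mathbb{C}\langle x_1,\dots,x_m\rangle$. For a monomial $P$, set
\[
\partial_iP=\sum_{P=ax_ib}a\otimes b,\qquad D_iP=\sum_{P=ax_ib}ba .
\]
The \emph{conjugate variables} of $X$ \cite{V98}, when they exist, are the elements $\xi_i(X)\in L^2(W^*(X))$ such that
\[
\tau(\xi_i(X)P(X))=(\tau\otimes\tau)(\partial_iP(X)),\ \forall P\in\cP .
\]
They generalize $2H\mu$. The stationarity condition for (\ref{eq:fp}) thus becomes the Schwinger--Dyson equation
\begin{equation}\label{eq:sd}
\xi_i(X)=D_iV(X),\quad 1\le i\le m .
\end{equation}
For $V=\frac12\sum_ix_i^2$, the solution is a \emph{semicircular system} $S$, made of $m$ free standard semicircular variables, and $W^*(S)\cong L(\F_m)$.

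Voiculescu asked whether one still obtains a free group factor for fairly general $V$ (see the introduction of \cite{GS09}). Guionnet and Shlyakhtenko \cite{GS14} proved this, together with the isomorphism of the $C^*$-algebras, for small perturbations of the quadratic potential. Their theorem has been extended to various classes of uniformly convex potentials \cite{DGS,Jek,JLS}, and the large $N$ expansion of the corresponding matrix maps is studied in \cite{JNP}. To our knowledge, the existing constructions all require either smallness or convexity.

Our first result needs neither. Let $(B_t)_{t\ge0}$ be an $m$-dimensional free Brownian motion, free from $X$. The laws of $X_t=X+B_t$ form the free heat flow, which for $m=1$ is (\ref{eq:fp}) with $V=0$. We call \emph{Lagrangian solution} a family of tuples $(Y_t)_{t\ge0}$ in a common algebra such that $Y_t$ has the law of $X_t$ and
\begin{equation}\label{eq:lagr}
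Y_t=Y_0+\frac12\int_0^t\xi(Y_r)\,dr,\ \forall t\ge0,
\end{equation}
the integral being a Bochner integral in $L^2$. We work under the following assumptions.

\begin{assump}\label{assumpA}
The tuple $X$ can be written $X=X'+X''$, where
\begin{itemize}
\item[(A1)] the tuples $X'$ and $X''$ are free (the case $X'=0$ is allowed),
\item[(A2)] $X''$ has Lipschitz conjugate variables in the sense of \cite{Dab14}: there are polynomials $p_i^k$ such that $p^k_i(X'')\to\xi_i(X'')$ in $L^2$, and each $\partial_jp_i^k(X'')$ converges in $L^2$ to a bounded element $J_{ij}$ of $W^*(X'')\overline\otimes W^*(X'')^{op}$.
\end{itemize}
\end{assump}

\begin{thm}\label{thm:flow}
Under Assumptions \ref{assumpA}, there exists a Lagrangian solution with $Y_0=X$ such that $W^*(Y_t)\subset W^*(X)$ for all $t\ge0$. It is the only Lagrangian solution with $Y_0=X$ in any tracial von Neumann algebra containing $W^*(X)$. Moreover, $\xi(X)$ is bounded and there is a semicircular system $S$ in $W^*(X)$ such that, in operator norm,
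\begin{equation}\label{eq:rate}
\left\|\frac{Y_{t,i}}{\sqrt{1+t}}-S_i\right\|\le\frac{\|X_i-\xi_i(X)\|}{\sqrt{1+t}},\ \forall t\ge0,\ 1\le i\le m .
\end{equation}
\end{thm}

\begin{rmk}\label{rmk:flow}\
\begin{enumerate}[(i)]
\item The assumptions hold for every tuple that solves (\ref{eq:sd}) with a polynomial $V$. By \cite{MS}, they also hold for $q$-Gaussian systems with $-1<q<1$. Each of these tuples therefore generates an algebra that contains $L(\F_m)$.
\item The inclusion $W^*(S)\subset W^*(X)$ can be strict. By \cite{JNVWY}, some tuple $X'$ is not Connes embeddable. Embeddability passes to limits of laws, so $X'+B_s$ is not embeddable for small $s>0$, although it satisfies Assumptions \ref{assumpA}.
\item Transport along the heat flow goes back to Otto and Villani \cite{OV} and to Kim and Milman \cite{KM}. It was used for one free variable by Biane and Voiculescu \cite{BV}. For several variables, Dabrowski \cite{Dab10} estimated the Wasserstein distance along the flow, by means of couplings that live in a larger algebra.
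\item We do not know the vector field in (\ref{eq:lagr}) to be Lipschitz. As in the theories of DiPerna--Lions \cite{DL} and Ambrosio--Trevisan \cite{AT}, we deduce the flow from a uniqueness theorem for the continuity equation. Its proof only needs an \emph{upper} bound on the Hessian of the potential, which is why convexity plays no role.
\end{enumerate}
\end{rmk}

\subsection{Application to multi-matrix models}
Our main result is that this transport is invertible for the laws given by the enumeration of planar maps. Consider
\begin{equation}\label{eq:V}
V=\frac12\sum_{i=1}^mx_i^2-W,\qquad W=\sum_qw_q\,q,
\end{equation}
where $W$ is a self-adjoint polynomial and $q$ runs over non-constant monomials. A monomial $x_{i_1}\cdots x_{i_p}$ is drawn as a vertex with $p$ cyclically ordered half-edges of colors $i_1,\dots,i_p$, the first one being marked. Let $\mathcal N(P,q_1,\dots,q_n)$ be the number of color-preserving pairings of the half-edges of the labelled vertices $P,q_1,\dots,q_n$ that give a connected planar map. The \emph{planar series} of $W$ is the linear functional defined by $M^z_W(1)=1$ and
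\begin{equation}\label{eq:series}
M_W^z(P)=\sum_{n\ge0}\frac{z^n}{n!}\sum_{q_1,\dots,q_n}w_{q_1}\cdots w_{q_n}\,\mathcal N(P,q_1,\dots,q_n).
\end{equation}
It is the leading order of the formal matrix integral with weight $e^{-N\operatorname{Tr}(\frac12\sum x_i^2-zW)}$. We write $M_W$ for its value at $z=1$, and we set $\overline W=\sum_q|w_q|q$. Guionnet and Maurel-Segala \cite{GMS} showed that $M_W$ is the law of a tuple when the $w_q$ are small. We replace smallness by one of the following conditions.

\begin{assump}\label{assumpB}
The polynomial $W$ is self-adjoint and satisfies (B1), or the stronger condition (B2):
\begin{itemize}
\item[(B1)] $M_{\overline W}(P)<\infty$ for every monomial $P$,
\item[(B2)] $(1+\epsilon)W$ satisfies (B1) for some $\epsilon>0$.
\end{itemize}
\end{assump}

Condition (B1) only asks that the sums over maps defining $M_W$ converge absolutely.

\begin{thm}\label{thm:vn}
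Let $W$ be self-adjoint and satisfy (B1). Then $M_W$ is the law of a tuple $X$, which solves (\ref{eq:sd}) for the potential (\ref{eq:V}). The semicircular system $S$ given by Theorem \ref{thm:flow} satisfies $W^*(S)=W^*(X)$. In particular,
\[
W^*(X)\cong L(\F_m).
\]
\end{thm}

\begin{thm}\label{thm:cstar}
If moreover $W$ satisfies (B2), then the unital $C^*$-algebras $C^*(X)$ and $C^*(S)$ are equal. In particular, the spectrum of every self-adjoint polynomial in $X$ is an interval.
\end{thm}

The last assertion was proved in \cite{GS09} for locally convex potentials. For $m=1$ it is a form of the one-cut lemma of map enumeration (see \cite{BBG}).

\subsection{Critical models}
The difference between (B1) and (B2) is the critical point. When the weights are non-negative, this is the point at which one takes scaling limits of the random maps. It is covered by Theorem \ref{thm:vn} as soon as the model has no purely Gaussian variable.

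\begin{coro}\label{coro:critical}
Let $W$ be self-adjoint, and assume that each $x_i$ occurs in a monomial $q$ of degree at least three with $w_q\neq0$. Let $\kappa_c$ be the supremum of the $\kappa\ge0$ such that $\kappa W$ satisfies (B1). Then $0<\kappa_c<\infty$, and for every $\kappa\in[-\kappa_c,\kappa_c]$ the law $M_{\kappa W}$ generates $L(\F_m)$. For $|\kappa|<\kappa_c$, it generates the $C^*$-algebra of a semicircular system.
\end{coro}

This applies for example to the Ising, Potts, $O(n)$ and $ABAB$ models, which correspond for $a,b>0$ to the polynomials
\begin{gather*}
a(x_1^4+x_2^4)+b(x_1x_2+x_2x_1),\qquad a\sum_ix_i^3+b\sum_{i\ne j}x_ix_j,\\
ax_1^3+b\sum_{j\ge2}x_jx_1x_j,\qquad a(x_1^4+x_2^4)+b(x_1x_2x_1x_2+x_2x_1x_2x_1).
\end{gather*}
No exact solution of the model is used, and the value of $\kappa_c$ need not be known.

\begin{rmk}\
\begin{enumerate}[(i)]
\item For non-negative weights, the threshold $\kappa_c$ is optimal in the following sense. By induction in equation (\ref{eq:tutte}) below, a solution of (\ref{eq:sd}) with non-negative moments dominates all the partial sums of the planar series. There is thus no such solution for $\kappa>\kappa_c$.
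\item At $g=-\frac1{12}$, the quartic model has density $\frac1{24\pi}(8-x^2)^{3/2}$ on $[-\sqrt8,\sqrt8]$. Its potential is not convex on this interval, since $V''(x)=1-\frac{x^2}4$. The increasing map that carries the semicircle law onto it has a singularity of exponent $3/5$ at $\pm2$. A method that produces smooth transport maps therefore cannot reach the critical point.
\item We do not know whether $C^*(X)=C^*(S)$ at $\kappa=\kappa_c$. Note also that convex potentials with large couplings need not satisfy (B1), so Theorems \ref{thm:vn} and \ref{thm:cstar} do not contain the results of \cite{DGS,Jek,JLS}.
\end{enumerate}
\end{rmk}

The two inclusions of Theorem \ref{thm:vn} have different origins. That $S$ is a function of $X$ comes from Theorem \ref{thm:flow}. That $X$ is a function of $S$ comes from positivity: run backwards from $S$, the flow has an expansion with non-negative coefficients, which converges as soon as its moments do.

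Section \ref{section-2} fixes notation and collects what we need on the free heat flow. Theorem \ref{thm:flow} is proved in Section \ref{section-3}. Section \ref{section-4} deals with planar series, and contains the proofs of Theorems \ref{thm:vn} and \ref{thm:cstar} and of Corollary \ref{coro:critical}. A Bochner inequality is checked in the appendix.

\section{Preliminaries and notations}\label{section-2}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p(\tau)$ norm, and $\ps ab=\tau(a^*b)$. Tensor products carry the product inner product. We set $(a\otimes b)\#c=acb$ and $(a\otimes b)\#(c\otimes d)=ac\otimes db$.

In this section and the next, Assumptions \ref{assumpA} are in force and $B$ is free from $(X',X'')$. Let $\cA=W^*(X',X'',B)$, and let $E_t$ be the conditional expectation onto $W^*(X',X'',(B_r)_{r\le t})$. Denote by $e_t$ the orthogonal projection of $L^2(\cA)$ onto
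\[
L_t=L^2(W^*(X_t)).
\]
The space $L_t$ is spanned by countably many vectors that depend continuously on $t$, so $t\mapsto e_t$ is strongly measurable.

We recall the following facts from \cite[Sections 3 and 4]{V98}. Suppose that a tuple $U$ has conjugate variables and that the tuple $C$ is free from $U$. Then the identity defining $\xi(U)$ remains true for polynomials in $(U,C)$, if $C$ is treated as a constant, and $\xi(U+C)$ is the conditional expectation of $\xi(U)$ onto $W^*(U+C)$. Since $\xi(B_t)=B_t/t$, this gives
\begin{equation}\label{eq:xi}
\xi(X_t)=e_t\,\xi(X'')=e_t\,\xi(X),\qquad t\,\xi(X_t)=e_tB_t .
\end{equation}
These variables are bounded uniformly in $t$. Indeed, passing to the limit in the identity
\[
p\otimes1-1\otimes p=\sum_j\partial_jp\,\#\,(x_j\otimes1-1\otimes x_j)
\]
along the polynomials of (A2), and applying $\mathrm{id}\otimes\tau$, shows that $\xi(X'')$ is bounded.

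For a monomial $f$, and then by linearity for all $f\in\cP$, define
\begin{gather*}
\cL_tf=\sum_i\sum_{f=ax_ibx_ic}\tau(b(X_t))\,ac\ \in\cP,\\
A_tf=\sum_i\partial_if(X_t)\#\xi_i(X_t)\in L_t,\qquad \Delta_tf=A_tf-2(\cL_tf)(X_t)\in L_t .
\end{gather*}
Introduce also
\begin{align*}
\cE_t(f,g)&=\sum_i\ps{\partial_if(X_t)}{\partial_ig(X_t)},\qquad \cE_t(f)=\cE_t(f,f),\\
\cH_t(f)&=\sum_{i,j}\left(\|(\partial_j\otimes\mathrm{id})\partial_if(X_t)\|_2^2+\|(\mathrm{id}\otimes\partial_j)\partial_if(X_t)\|_2^2\right).
\end{align*}
Voiculescu's formula $\partial_i^*(a\otimes b)=a\xi_ib-(\mathrm{id}\otimes\tau)(\partial_ia)\,b-a\,(\tau\otimes\mathrm{id})(\partial_ib)$ gives the integration by parts
\begin{equation}\label{eq:ipp}
\ps{\Delta_tf}{g(X_t)}=\cE_t(f,g),\ \forall f,g\in\cP .
\end{equation}

A \emph{test curve} is a $C^1$ map $r\mapsto\phi_r$ from a compact interval to a finite-dimensional subspace of $\cP$. Its \emph{residual} is
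\[
\cR\phi(r)=\dot\phi_r(X_r)+\frac12A_r\phi_r\in L_r .
\]
The map $\cR$ satisfies the Leibniz rule and commutes with the adjoint. By the free It\^o formula \cite{BS98}, the process $\phi_t(X_t)-\int^t(\dot\phi_r+\cL_r\phi_r)(X_r)dr$ is a martingale for $(E_t)$. Since $\tau(\Delta_rf)=0$ by (\ref{eq:ipp}), we get
\begin{equation}\label{eq:trace}
\frac{d}{dr}\tau(\phi_r(X_r))=\tau(\cR\phi(r)).
\end{equation}

The operator $\cL_r$ lowers the degree. Hence, for $f\in\cP$ and $t>0$, the backward heat equation
\begin{equation}\label{eq:backward}
\dot f_r=-\cL_rf_r,\quad 0\le r\le t,\qquad f_t=f,
\end{equation}
is a linear differential equation in finite dimension. Its solution $f_r=P_{r,t}f$ is a test curve, with residual $\frac12\Delta_rf_r$.

\begin{lem}\label{lem:heat}
The solution of (\ref{eq:backward}) satisfies
\begin{gather}
f_r(X_r)=E_r\,f(X_t),\qquad \partial_if_r(X_r)=(E_r\otimes E_r)\,\partial_if(X_t),\label{eq:mart}\\
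\frac d{dr}\|f_r(X_r)\|_2^2=\cE_r(f_r),\qquad\frac d{dr}\cE_r(f_r)=\cH_r(f_r).\label{eq:dissip}
\end{gather}
\end{lem}

\begin{proof}
The first identity is the martingale property. On monomials one checks that $\partial_i\cL_r=(\cL_r\otimes\mathrm{id}+\mathrm{id}\otimes\cL_r)\partial_i$. Therefore $\partial_if_r=(P_{r,t}\otimes P_{r,t})\partial_if$, which gives the second identity. If $f_r$ and $g_r$ are two solutions, then (\ref{eq:trace}) applied to $f_r^*g_r$ and (\ref{eq:ipp}) give
\[
\frac d{dr}\ps{f_r(X_r)}{g_r(X_r)}=\cE_r(f_r,g_r).
\]
This contains the third identity. Applying it to each tensor factor of $\partial_if_r$ gives the fourth.
\end{proof}

The Lipschitz bound of (A2) enters through the next inequality, which is proved in the appendix.

\begin{lem}\label{lem:bochner}
Let $K=\sum_{i,j}\|J_{ij}\|$. Then
\[
\|\Delta_tf\|_2^2\le\cH_t(f)+K\cE_t(f),\ \forall f\in\cP,\ t\ge0 .
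\]
\end{lem}

\section{Proof of Theorem \ref{thm:flow}}\label{section-3}

\subsection{Uniqueness for the continuity equation}
Fix $T>0$. A \emph{weak solution} is a bounded measurable map $r\in[0,T]\mapsto g_r\in L^2(\cA)$, with $g_r\in L_r$, such that
\begin{equation}\label{eq:weak}
\ps{g_t}{f(X_t)}=\ps{g_0}{f(X_0)}+\frac12\int_0^t\ps{g_r}{A_rf}dr,\ \forall f\in\cP,\ t\in[0,T].
\end{equation}
For any test curve $\phi$, the function $r\mapsto\ps{g_r}{\phi_r(X_r)}$ is then absolutely continuous, with derivative $\ps{g_r}{\cR\phi(r)}$.

\begin{prop}\label{prop:unique}
A weak solution with $g_0=0$ vanishes identically.
\end{prop}

\begin{proof}
We prove a Gronwall inequality for a negative Sobolev norm of $g_t$. Set $G=\sup_r\|g_r\|_2$ and
\[
Q_t(f)=\|f(X_t)\|_2^2+\cE_t(f),\qquad I_t(f)=2\Re\ps{g_t}{f(X_t)}-Q_t(f),\qquad n(t)=\sup_{f\in\cP}I_t(f).
\]
We have $0\le n(t)\le G^2$, and $n(t)=0$ if and only if $g_t=0$. After replacing $f$ by its best real multiple, we may restrict the supremum to polynomials such that
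\begin{equation}\label{eq:normal}
Q_t(f)=I_t(f)\le n(t).
\end{equation}

\emph{Step 1: a one-sided Lipschitz bound.} Let $f$ satisfy (\ref{eq:normal}) and let $f_r$ solve (\ref{eq:backward}). By (\ref{eq:dissip}), $Q_r(f_r)\le n(t)$ for all $r\le t$. Set
\[
a_r=\|g_r-f_r(X_r)\|_2\le2G,\qquad d_r=\|\Delta_rf_r\|_2 .
\]
Using (\ref{eq:dissip}), and then (\ref{eq:ipp}) and Lemma \ref{lem:bochner}, we find for almost every $r$
\begin{align*}
\frac d{dr}I_r(f_r)&=\Re\ps{g_r}{\Delta_rf_r}-\cE_r(f_r)-\cH_r(f_r)\\
&\le\Re\ps{g_r-f_r(X_r)}{\Delta_rf_r}-d_r^2+K\cE_r(f_r)\le d_r(a_r-d_r)+Kn(t).
\end{align*}
As $n(s)\ge I_s(f_s)$, it follows that for $s<t$
\begin{equation}\label{eq:increment}
n(t)-n(s)\le n(t)-I_t(f)+\int_s^td_r(a_r-d_r)dr+K(t-s)n(t).
\end{equation}
Since $d_r(a_r-d_r)\le a_r^2/4\le G^2$, optimizing in $f$ gives $n(t)-n(s)\le(1+K)G^2(t-s)$. So $n$ is the sum of a linear function and a non-increasing function. In particular, it is differentiable almost everywhere and
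\begin{equation}\label{eq:ftc}
n(t)\le n(0)+\int_0^tn'(r)dr .
\end{equation}

\emph{Step 2: the derivative.} Let $t>0$ be a point of differentiability of $n$ and a Lebesgue point of $g$. For small $h>0$, choose $f^h$ satisfying (\ref{eq:normal}) with $I_t(f^h)\ge n(t)-h^2$. Denote by $f_r^h,a_r^h,d_r^h$ the associated quantities.

By the parallelogram identity, $Q_t(f^h-f^{h'})\le2(h^2+h'^2)$. Hence $f^h(X_t)$ converges in $L^2$ to some $p\in L_t$ as $h\to0$. Put $a=\|g_t-p\|_2$. For $\psi\in\cP$, the inequalities $I_t(f^h+\zeta\psi)\le I_t(f^h)+h^2$, $\zeta\in\mathbb C$, give
\[
\left|\ps{g_t-f^h(X_t)}{\psi(X_t)}-\cE_t(f^h,\psi)\right|^2\le h^2Q_t(\psi).
\]
Thus $\cE_t(f^h,\psi)\to\ps{g_t-p}{\psi(X_t)}$. On the other hand, by (\ref{eq:ipp}) and (\ref{eq:mart}),
\[
\ps{\Delta_rf^h_r}{\psi(X_r)}=\sum_i\ps{\partial_if^h(X_t)}{\partial_i\psi(X_r)}=\cE_t(f^h,\psi)+o(1),
\]
uniformly in $r\in[t-h,t]$, because $\cE_t(f^h)\le G^2$ and $r\mapsto X_r$ is norm continuous. The vectors $\psi(X_t)$ are dense in $L_t$, which contains $g_t-p$. We deduce that
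\begin{equation}\label{eq:lower}
\liminf_{h\to0}\ \inf_{t-h\le r\le t}d_r^h\ge a .
\end{equation}
Next, Lemma \ref{lem:heat} gives $\|f_r^h(X_r)-f^h(X_t)\|_2^2=\int_r^t\cE_s(f_s^h)ds\le hG^2$. Hence, uniformly in $r\in[t-h,t]$,
\begin{equation}\label{eq:upper}
a_r^h\le a+\|g_r-g_t\|_2+o(1).
\end{equation}
From (\ref{eq:lower}) and (\ref{eq:upper}) we get
\[
d_r^h(a_r^h-d_r^h)\le2G\,(a_r^h-d_r^h)_+\le2G\|g_r-g_t\|_2+o(1).
\]
As $t$ is a Lebesgue point, the integral of the right-hand side over $[t-h,t]$ is $o(h)$. Inequality (\ref{eq:increment}) with $s=t-h$ now yields $n'(t)\le Kn(t)$.

By (\ref{eq:ftc}), we have $n(t)\le K\int_0^tn(r)dr$ for all $t$, and Gronwall's lemma gives $n=0$.
\end{proof}

\subsection{Approximate first integrals}
By duality, Proposition \ref{prop:unique} provides curves of polynomials that are almost constant along the flow.

\begin{lem}\label{lem:approx}
For every $f\in\cP$ and $T>0$, there are test curves $\phi^k$ on $[0,T]$ such that
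\begin{equation}\label{eq:approx}
\phi_T^k=f,\qquad\lim_{k\to\infty}\int_0^T\|\cR\phi^k(r)\|_2\,dr=0 .
\end{equation}
If $f$ is self-adjoint, they can be chosen self-adjoint.
\end{lem}

\begin{proof}
The constant curve $f$ has residual $\frac12A_rf$. It is enough to show that this function belongs to the closure in $L^1([0,T];L^2(\cA))$ of the space $\{\cR\phi:\phi_T=0\}$. Let $g\in L^\infty([0,T];L^2(\cA))$ annihilate this space. Residuals take their values in $L_r$, so we may replace $g_r$ by $e_rg_r$. By the Hahn--Banach theorem, it suffices to prove that $g=0$.

Take $\phi_r=\chi(r)\psi$, where $\psi$ is a monomial and $\chi$ is a scalar function with $\chi(T)=0$. We obtain that, for almost every $t$ and all $\psi\in\cP$,
\[
\ps{g_t}{\psi(X_t)}=\frac12\int_0^t\ps{g_r}{A_r\psi}dr .
\]
The right-hand side is continuous in $t$. It is therefore bounded by $\|g\|_{L^\infty}\|\psi(X_t)\|_2$ for every $t$. By the Riesz theorem, we can modify $g$ on a null set so that it becomes a weak solution with $g_0=0$. Proposition \ref{prop:unique} gives $g=0$. For the last statement, take real parts.
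\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
\emph{Uniqueness.} Let $Y$ be a Lagrangian solution. It is absolutely continuous in $L^2$ and locally bounded in operator norm. For a test curve $\phi$, the map $r\mapsto\phi_r(Y_r)$ is thus absolutely continuous in $L^2$, with derivative
\[
\dot\phi_r(Y_r)+\frac12\sum_i\partial_i\phi_r(Y_r)\#\xi_i(Y_r).
\]
Since $Y_r$ has the law of $X_r$, this derivative has norm $\|\cR\phi(r)\|_2$. With the curves given by Lemma \ref{lem:approx} for $f=x_i$, we get
\begin{equation}\label{eq:formula}
Y_{T,i}=\lim_{k\to\infty}\phi_0^k(Y_0)\quad\text{in }L^2 .
\end{equation}
So $Y_T$ is determined by $Y_0$ and belongs to $W^*(Y_0)$.

\emph{Existence.} We use (\ref{eq:formula}) as a definition. Let $\phi$ be a test curve and $s<t$. Applying (\ref{eq:trace}) to $\phi^*\phi$ gives
\begin{equation}\label{eq:stab2}
\big|\|\phi_t(X_t)\|_2-\|\phi_s(X_s)\|_2\big|\le\int_s^t\|\cR\phi(r)\|_2\,dr .
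\end{equation}
If $\phi$ is self-adjoint, (\ref{eq:trace}) also gives
\begin{equation}\label{eq:renorm}
\tau\big(\beta(\phi_t(X_t))\big)-\tau\big(\beta(\phi_s(X_s))\big)=\int_s^t\tau\big(\beta'(\phi_r(X_r))\,\cR\phi(r)\big)dr
\end{equation}
for every polynomial $\beta$, hence for every $\beta\in C^1(\R)$. Take $\beta(x)=\sqrt{x^2+\epsilon}$ and let $\epsilon\to0$. After splitting into real and imaginary parts, we find for any test curve
\begin{equation}\label{eq:stab1}
\phi_T=0\implies\|\phi_0(X)\|_1\le2\int_0^T\|\cR\phi(r)\|_1\,dr .
\end{equation}

Let $f\in\cP$ and let $\phi^k$ satisfy (\ref{eq:approx}). By (\ref{eq:stab2}), $\phi_0^k(X)$ converges in $L^2(W^*(X))$ to a limit $\alpha_T(f)$ that does not depend on the choice of the curves. The map $\alpha_T$ is linear, unital and commutes with the adjoint, and $\tau(\alpha_T(f))=\tau(f(X_T))$ by (\ref{eq:trace}). If $f$ is self-adjoint, (\ref{eq:renorm}) with compactly supported $\beta$ shows that $\alpha_T(f)$ has the same distribution as $f(X_T)$. Hence $\alpha_T$ takes its values in $W^*(X)$.

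Let $\phi^k,\psi^k,\chi^k$ satisfy (\ref{eq:approx}) for $f$, $f'$ and $ff'$ respectively. The norms $\|\phi_r^k(X_r)\|_2$ and $\|\psi_r^k(X_r)\|_2$ are uniformly bounded, by (\ref{eq:stab2}). By the Leibniz rule and the Cauchy--Schwarz inequality, the residual of $\phi^k\psi^k-\chi^k$ tends to zero in $L^1([0,T];L^1(\cA))$. So (\ref{eq:stab1}) gives $\alpha_T(ff')=\alpha_T(f)\alpha_T(f')$. Consequently, the tuple $Y_T=(\alpha_T(x_i))_i$ has the law of $X_T$, and $\alpha_T(f)=f(Y_T)$. We set $Y_0=X$.

It remains to check (\ref{eq:lagr}). Let $\phi$ be a test curve on $[s,t]$. Let $\psi^k$ satisfy (\ref{eq:approx}) for the polynomial $\phi_t$ on $[0,t]$, and let $\chi^k$ satisfy it for $\phi_s$ on $[0,s]$. Apply (\ref{eq:stab2}) to $\psi^k-\chi^k$ on $[0,s]$ and to $\psi^k-\phi$ on $[s,t]$. In the limit we obtain
\[
\|\phi_t(Y_t)-\phi_s(Y_s)\|_2\le\int_s^t\|\cR\phi(r)\|_2\,dr .
\]
For $\phi_r=x_i-\frac12(r-s)p$ with $p\in\cP$, this reads
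\[
\Big\|Y_{t,i}-Y_{s,i}-\frac{t-s}2\,p(Y_t)\Big\|_2\le\frac12\int_s^t\|\xi_i(X_r)-p(X_r)\|_2\,dr+\frac14\int_s^t(r-s)\|A_rp\|_2\,dr .
\]
The choice $p=0$ shows that $Y$ is Lipschitz in $L^2$. Let $s$ be a point of differentiability of $Y$ and a Lebesgue point of $r\mapsto\xi(X_r)$. Then
\[
\Big\|\dot Y_{s,i}-\frac12p(Y_s)\Big\|_2\le\frac12\|\xi_i(X_s)-p(X_s)\|_2=\frac12\|\xi_i(Y_s)-p(Y_s)\|_2,\ \forall p\in\cP .
\]
Letting $p(Y_s)\to\xi_i(Y_s)$ gives $\dot Y_s=\frac12\xi(Y_s)$, which proves (\ref{eq:lagr}).

\emph{Convergence.} Introduce
\begin{equation}\label{eq:rescale}
u=(1+t)^{-1/2}\in(0,1],\qquad Z_u=uY_t .
\end{equation}
Equation (\ref{eq:lagr}) is equivalent to $\frac d{du}Z_u=Y_t-(1+t)\xi(Y_t)$. By (\ref{eq:xi}), we have $X_t-(1+t)\xi(X_t)=e_t(X-\xi(X))$. If $\iota_t:W^*(X_t)\to W^*(Y_t)$ denotes the isomorphism that sends $X_t$ to $Y_t$, then (\ref{eq:lagr}) is equivalent to
\begin{equation}\label{eq:Z}
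\frac d{du}Z_u=\iota_t\,e_t\big(X-\xi(X)\big).
\end{equation}
Conditional expectations are contractions, so $\|Z_{u,i}-Z_{u',i}\|\le|u-u'|\,\|X_i-\xi_i(X)\|$. Thus $Z_u$ converges in norm as $u\to0$ to a tuple $S$ in $W^*(X)$, and (\ref{eq:rate}) holds. Finally, $Z_u$ has the law of $uX+\sqrt{1-u^2}B_1$, so $S$ is a semicircular system.
\end{proof}

\section{Application to multi-matrix models}\label{section-4}

We now solve (\ref{eq:Z}) in the other direction, from a semicircular system at $u=0$. We first do so with formal series, then bound the moments, and finally sum the series.

We write $M^z$ for $M_W^z$. This functional is tracial, and $M^z(P^*)$ is the complex conjugate of $M^z(P)$, the formal variable $z$ being treated as real. Removing the root edge gives Tutte's equation \cite[Theorem 2.2]{GMS}
\begin{equation}\label{eq:tutte}
M^z(x_iP)=(M^z\otimes M^z)(\partial_iP)+zM^z(D_iW\,P).
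\end{equation}
Together with $M^z(1)=1$, it determines $M^z$, by induction on the order in $z$ and then on the degree.

All functionals are extended $\mathbb C[[z]]$-linearly to $\cP[[z]]$. The coefficient of $z^n$ in $P$ is denoted by $P^{(n)}$ or $[z^n]P$. We write $P\ll P'$ if every scalar coefficient of $P$ is bounded in modulus by the corresponding coefficient of $P'$. This relation is preserved by sums, products, adjoints, substitutions and integration in a parameter. An overline always indicates the object built from $\overline W$ in place of $W$.

Let $S$ be a semicircular system, with law $\sigma$. Since $\sigma$ is non-negative on monomials, and since $\|a\|=\lim_k\tau((a^*a)^k)^{1/2k}$, we have for polynomials
\begin{equation}\label{eq:dom}
P\ll P'\implies|\sigma(P)|\le\sigma(P'),\quad\|P(S)\|_2\le\|P'(S)\|_2,\quad\|P(S)\|\le\|P'(S)\|.
\end{equation}

\subsection{Formal transport}
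For the potential (\ref{eq:V}), the right-hand side of (\ref{eq:Z}) is a conditional expectation of $DW(X)$. We start with its formal counterpart. Take two families $y,y'$ of $m$ variables. For $u,v\ge0$, put $x=uy+vy'$, and let $M_{u,v}$ be the formal planar series of the polynomial $W(uy+vy')$ in the $2m$ variables $(y,y')$.

\begin{lem}\label{lem:field}
There are self-adjoint series $b_{u,v,i}\in z\,\mathbb C\langle y\rangle[[z]]$, $1\le i\le m$, whose coefficients $b^{(n)}_{u,v,i}$ are polynomials in $u,v$ and $y$, such that
\begin{enumerate}[(i)]
\item $M_{u,v}(Q(y)\,b_{u,v,i})=zM_{u,v}(Q(y)\,D_iW(x))$ for all $Q\in\cP$,
\item $b_{u,v,i}\ll\overline b_{u',v',i}$ whenever $u\le u'$ and $v\le v'$,
\item $\overline M_{u,v}\big(\overline b_{u,v,i}^{\,2}\big)\ll z^2\,\overline M_{u,v}\big(D_i\overline W(x)^2\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
We drop the indices $u,v$, and we define a $\mathbb C[[z]]$-linear map $\Pi$ that eliminates the variables $y'$. If $A$ is a word in $y$, set $\Pi(A)=A$. Any other word can be written uniquely as $Ay_i'B$ with $A$ a word in $y$, and we set
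\begin{equation}\label{eq:Pi}
\Pi(Ay_i'B)=\sum_{B=B_1y_i'B_2}M(B_1)\,\Pi(AB_2)+zv\,\Pi\big(A\,D_iW(x)\,B\big).
\end{equation}
This defines $\Pi$ by induction on the order in $z$ and then on the number of letters $y'$. The coefficients of the image of a word are polynomials in $u$, $v$ and the $w_q$, with non-negative coefficients.

Let $G$ be a word in $(y,y')$. By traciality and Tutte's equation for the variable $y_i'$,
\begin{align*}
M(GAy_i'B)={}&\sum_{B=B_1y_i'B_2}M(B_1)M(GAB_2)+zv\,M\big(GA\,D_iW(x)\,B\big)\\
&+\sum_{G=G_1y_i'G_2}M(BG_1)M(G_2A).
\end{align*}
We compare this with (\ref{eq:Pi}) and use the same induction. If $G$ is a word in $y$, the last sum is empty, and we get $M(G\,\Pi(C))=M(GC)$ for every word $C$. For $\overline W$ the last sum has non-negative coefficients, and we get $\overline M(G\,\overline\Pi(C))\ll\overline M(GC)$ for all words $G$ and $C$.

Now define
\[
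b_i=\frac z2\Big(\Pi(D_iW(x))+\Pi(D_iW(x))^*\Big).
\]
Property (ii) is clear. Since $D_iW$ is self-adjoint, the two relations above and their adjoints give (i), as well as $\overline M(G\,\overline b_i)\ll z\overline M(G\,D_i\overline W(x))$ for every $G$ with non-negative coefficients. Using the latter with $G=\overline b_i$ and then with $G=D_i\overline W(x)$ gives (iii).
\end{proof}

For $u\in[0,1]$, take $v=\sqrt{1-u^2}$ and write $b_u=b_{u,v}$. As $b_u$ is divisible by $z$, the equation
\begin{equation}\label{eq:formalflow}
\partial_u\Phi_{u,a}=b_u(\Phi_{u,a}),\qquad\Phi_{a,a}=y,
\end{equation}
has a unique solution in $\mathbb C\langle y\rangle[[z]]^m$ for $u,a\in[0,1]$, obtained by integrating order by order. Its components are self-adjoint. Set $F_u=\Phi_{u,0}$. Then
\begin{equation}\label{eq:Fdom}
F_u=\Phi_{u,a}(F_a),\qquad F_u\ll\overline F_u\ll\overline F_1 .
\end{equation}

Let $\widetilde M$ be the formal planar series of $W(x)$ in $2m$ variables $(x,s)$. It restricts to $M^z$ on polynomials in $x$, and to $\sigma$ on polynomials in $s$. Tutte's equations are covariant under orthogonal changes of variables. Hence $M_{u,v}=\widetilde M$ when $u^2+v^2=1$, through the identification
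\[
y=ux+vs,\qquad y'=vx-us .
\]

\begin{lem}\label{lem:formal}
For all $Q\in\cP$ and $u\in[0,1]$, we have $\sigma(Q(F_u))=\widetilde M(Q(ux+vs))$ as formal series. In particular, $\sigma(Q(F_1))=M^z(Q)$.
\end{lem}

\begin{proof}
Let $\nu_u(Q)$ be the right-hand side. For $u<1$, the derivative of $ux+vs$ with respect to $u$ is $y'/v$. By Tutte's equation for $y_i'$ and Lemma \ref{lem:field} (i),
\[
\frac d{du}\nu_u(Q)=\frac1v\sum_i\widetilde M\big(y_i'\,D_iQ(y)\big)=z\sum_i\widetilde M\big(D_iW(x)\,D_iQ(y)\big)=\sum_i\nu_u(b_{u,i}\,D_iQ).
\]
By (\ref{eq:formalflow}), the functionals $Q\mapsto\sigma(Q(F_u))$ satisfy the same linear system. Both families are continuous on $[0,1]$ and equal $\sigma$ at $u=0$. Since $b_u$ is divisible by $z$, they coincide by induction on the order.
\end{proof}

\subsection{Moment estimates}
Condition (B1) says nothing about the growth of the moments. The next proposition shows that an exponential bound is automatic.

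\begin{prop}\label{prop:moments}
Under (B1), there exists $R$ such that
\begin{equation}\label{eq:R}
M_{\overline W}(P)\le R^{\deg P},\qquad\Big\|\sum_{n\le N}\overline F^{(n)}_{1,i}(S)\Big\|\le R
\end{equation}
for all monomials $P$ and all $i,N$. If each variable occurs in a monomial $q$ of degree at least three with $|w_q|\ge c>0$, one can take $R=1/c$.
\end{prop}

\begin{proof}
Write $M=M_{\overline W}$, and let $T_N=\sum_{n\le N}\overline F_1^{(n)}(S)$. By Lemma \ref{lem:formal} and the positivity of all coefficients,
\begin{equation}\label{eq:monotone}
\tau(P(T_N))\uparrow M(P)\quad\text{as }N\to\infty
\end{equation}
for every monomial $P$. Taking $P=x_i^{2k}$ with $k\to\infty$, we see that the first bound in (\ref{eq:R}) implies the second.

Let $\mathcal I$ be the set of indices $i$ such that $x_i$ occurs in a monomial $q$ of degree at least three with $c_i=|w_q|>0$. Such a monomial is a cyclic rotation of $x_jx_ix_lQ$, for some indices $j,l$ and some word $Q$. The monomial $q^*$ has the same coefficient in $\overline W$. Hence
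\[
c_i\,x_ix_lQ\ll D_j\overline W,\qquad c_i\,x_ix_jQ^*\ll D_l\overline W .
\]
All the terms of (\ref{eq:tutte}) are non-negative. So for every word $A$,
\[
M(x_jA)\ge c_i\,M(x_lQAx_i)\ge c_i^2\,M(x_jQ^*QAx_i^2).
\]
We iterate $k$ times from $A=x_j$. We then keep, in (\ref{eq:tutte}), only the term that pairs the two displayed letters $x_j$:
\[
M(x_j^2)\ge c_i^{2k}M\big(x_j(Q^*Q)^kx_jx_i^{2k}\big)\ge c_i^{2k}M\big((Q^*Q)^k\big)M(x_i^{2k})\ge c_i^{2k}M(x_i^{2k}).
\]
The last step uses $M((Q^*Q)^k)\ge\sigma((Q^*Q)^k)\ge1$. By (\ref{eq:monotone}), this gives $\|T_{N,i}\|\le1/c_i$ for $i\in\mathcal I$. Using (\ref{eq:monotone}) again, we get $M(x_{i_1}\cdots x_{i_p})\le(c_{i_1}\cdots c_{i_p})^{-1}$ when all indices are in $\mathcal I$. This proves the last statement.

Now let $j\notin\mathcal I$. Then $D_j\overline W=\sum_{l\notin\mathcal I}\Gamma_{jl}x_l+\ell_j$, where $\Gamma_{jl}\ge0$ and $\ell_j$ is an affine function of $(x_i)_{i\in\mathcal I}$. Equation (\ref{eq:tutte}) gives $M(x_jx_l)\ge\sum_{n\ge0}(\Gamma^n)_{jl}$. This series therefore converges, and its sum is $(1-\Gamma)^{-1}$. We obtain
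\[
M(x_jP)=\sum_{l\notin\mathcal I}\big((1-\Gamma)^{-1}\big)_{jl}\big[(M\otimes M)(\partial_lP)+M(\ell_lP)\big].
\]
Iterate this identity, using traciality. Each letter with index outside $\mathcal I$ is either paired with another such letter, in a non-crossing way, or replaced by $1$ or by some $x_i$ with $i\in\mathcal I$. A word of length $p$ thus produces at most $C^p$ terms, with weights at most $C^p$. Each term is a product of moments of words in $(x_i)_{i\in\mathcal I}$, of total length at most $p$. The first bound in (\ref{eq:R}) follows.
\end{proof}

\subsection{Isomorphism of the von Neumann algebras}
Say that a countable family of polynomials $(P_\alpha)$ is \emph{summable} if there are $P'_\alpha\gg P_\alpha$ such that the finite sums of the $P_\alpha'(S)$ are bounded in $L^2$. For two summable families, (\ref{eq:dom}) and the Cauchy--Schwarz inequality give
\[
\sum_{\alpha,\gamma}\big|\ps{P_\alpha(S)}{Q_\gamma(S)}\big|\le\sum_{\alpha,\gamma}\ps{P'_\alpha(S)}{Q'_\gamma(S)}<\infty .
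\]
Consequently, $\sum_\alpha P_\alpha(S)$ converges unconditionally in $L^2$. Such series, and their inner products, may be regrouped freely.

\begin{proof}[Proof of Theorem \ref{thm:vn}]
\emph{Step 1: the curve.} By (\ref{eq:Fdom}) and Proposition \ref{prop:moments}, the series
\[
Z_u=\sum_{n\ge0}F_u^{(n)}(S),\qquad u\in[0,1],
\]
converges in $L^2$, and its partial sums have operator norm at most $R$. So $Z_u$ is a tuple in $W^*(S)$, and $Z_0=S$. For a monomial $Q=x_{i_1}\cdots x_{i_p}$, the products $F_{u,i_1}^{(n_1)}\cdots F_{u,i_p}^{(n_p)}$ form a summable family. Summing it over cubes gives $Q(Z_u)$, because multiplication is continuous in $L^2$ on norm-bounded sets. Summing it by total order gives
\begin{equation}\label{eq:QZ}
Q(Z_u)=\sum_{j\ge0}\big([z^j]Q(F_u)\big)(S),\ \forall Q\in\cP .
\end{equation}
By Lemma \ref{lem:formal}, the tuple $X=Z_1$ therefore has law $M_W$. Equation (\ref{eq:tutte}) at $z=1$ says that $\xi(X)=X-DW(X)$. So $X$ solves (\ref{eq:sd}), and it satisfies Assumptions \ref{assumpA} with $X'=0$.

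Let $S'$ be a semicircular system free from $X$. The law of $(X,S')$ and the functional $\widetilde M$ are both tracial, and both satisfy the relations $\nu(s_iP)=(\nu\otimes\nu)(\partial_{s_i}P)$. These relations express every mixed moment as a universal polynomial in the moments of $x$. Hence $\widetilde M$ converges absolutely at $z=1$ to the law of $(X,S')$. By (\ref{eq:QZ}) and Lemma \ref{lem:formal}, $Z_u$ has the law of $uX+vS'$.

\emph{Step 2: its velocity.} Fix $u$ and $i$, and consider the self-adjoint polynomials
\[
G_{kj}=[z^j]\,b_{u,i}^{(k)}(F_u)\ll\overline G_{kj},\qquad k\ge1,\ j\ge0 .
\]
By Lemma \ref{lem:formal} for $\overline W$ and Lemma \ref{lem:field} (iii),
\begin{equation}\label{eq:velocitybound}
\sum_{k,j,k',j'}\sigma\big(\overline G_{kj}\overline G_{k'j'}\big)=\overline M_{u,v}\big(\overline b_{u,i}^{\,2}\big)\Big|_{z=1}\le M_{\overline W}\big((D_i\overline W)^2\big)<\infty .
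\end{equation}
The family $(G_{kj})$ is thus summable. Let $\beta_{u,i}=\sum_{k,j}G_{kj}(S)$. We group the terms in two ways, using (\ref{eq:formalflow}) and (\ref{eq:QZ}) respectively:
\[
\beta_{u,i}=\sum_{n\ge1}\partial_uF_{u,i}^{(n)}(S)=\sum_{k\ge1}b_{u,i}^{(k)}(Z_u).
\]
The bound (\ref{eq:velocitybound}) is uniform in $u$. So the first expression and dominated convergence give
\begin{equation}\label{eq:Zint}
Z_u=S+\int_0^u\beta_a\,da .
\end{equation}
The second expression shows that $\beta_{u,i}\in L^2(W^*(Z_u))$. Moreover, Lemma \ref{lem:formal} and Lemma \ref{lem:field} (i) give, for every $Q\in\cP$,
\[
\tau\big(Q(Z_u)\beta_{u,i}\big)=M_{u,v}\big(Q(y)\,b_{u,i}\big)\Big|_{z=1}=\tau\big(Q(uX+vS')\,D_iW(X)\big).
\]
These two properties identify $\beta_u$. It is the image, under the isomorphism $W^*(uX+vS')\cong W^*(Z_u)$, of the conditional expectation of $DW(X)=X-\xi(X)$ onto $W^*(uX+vS')$.

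\emph{Step 3: inversion.} With $u=(1+t)^{-1/2}$, the pairs $(X,uX+vS')$ and $(X,uX_t)$ have the same law. So $Y_t=Z_u/u$ has the law of $X_t$, and (\ref{eq:Zint}) is exactly equation (\ref{eq:Z}). Hence $Y$ is a Lagrangian solution in $W^*(S)$ with $Y_0=X$. By the uniqueness part of Theorem \ref{thm:flow}, it is the solution constructed there. It follows that $Z_u$ lies in $W^*(X)$ for all $u>0$, and that $S=\lim_{u\to0}Z_u$ is the semicircular system of that theorem. Thus $W^*(S)\subset W^*(X)$. The opposite inclusion holds by construction.
\end{proof}

\subsection{Isomorphism of the $C^*$-algebras}
Below the critical point, the series converge in norm. To invert them in norm, we dominate a short backward step by a forward step in a slightly larger model.

\begin{proof}[Proof of Theorem \ref{thm:cstar}]
By (B2), there are $\lambda,\theta>1$ such that $\theta\,\overline W(\lambda x)$ satisfies (B1). For $u\in[0,\lambda]$, set
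\[
\widehat b_u=\overline b_{u,\sqrt{\lambda^2-u^2}} .
\]
Let $\widehat\Phi_{u,a}$ be the formal flow of $\widehat b$, and let $\widehat F_u=\widehat\Phi_{u,0}$. By (\ref{eq:Pi}), the field that Lemma \ref{lem:field} associates with the polynomial $\overline W(\lambda x)$ is $\lambda\overline b_{\lambda u,\lambda v}$. So $(\widehat F_{\lambda u})_{0\le u\le1}$ is the formal transport of this polynomial. Multiplying a polynomial by $\theta$ amounts to replacing $z$ by $\theta z$. Proposition \ref{prop:moments} and (\ref{eq:dom}) therefore give a constant $R$ such that
\begin{equation}\label{eq:geometric}
\|\widehat F_{u,i}^{(n)}(S)\|\le R\,\theta^{-n},\ \forall u\in[0,\lambda],\ n\ge0 .
\end{equation}
By Lemma \ref{lem:field} (ii), $F_u\ll\widehat F_u$ for $u\le1$. The series defining $Z_u$ thus converges in norm, and $C^*(X)\subset C^*(S)$.

Conversely, let $u\in(0,1]$ and $0<\delta\le\min\big(u,\frac{\lambda^2-1}4\big)$. For $0\le h\le\delta$ we have $4uh\le\lambda^2-1$, that is
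\[
1-(u-h)^2\le\lambda^2-(u+h)^2 .
\]
Hence $u+h\le\lambda$, and $b_{u-h}\ll\widehat b_{u+h}$ by Lemma \ref{lem:field} (ii). Integrating order by order, we get $\Phi_{u-\delta,u}\ll\widehat\Phi_{u+\delta,u}$. Consequently,
\[
[z^j]\,\Phi^{(k)}_{u-\delta,u}(F_u)\ll[z^j]\,\widehat\Phi^{(k)}_{u+\delta,u}(\widehat F_u)\ll\widehat F_{u+\delta}^{(k+j)},\ \forall k,j\ge0 .
\]
Evaluated at $S$, the left-hand side has norm at most $R\theta^{-k-j}$, by (\ref{eq:geometric}). The double series therefore converges absolutely in norm. Summing it first by total order, and then at fixed $k$, we obtain from (\ref{eq:Fdom}) and (\ref{eq:QZ})
\[
Z_{u-\delta}=\sum_{k\ge0}\Phi^{(k)}_{u-\delta,u}(Z_u),
\]
with convergence in norm. Each $\Phi^{(k)}_{u-\delta,u}$ is a tuple of polynomials, so $C^*(Z_{u-\delta})\subset C^*(Z_u)$. Finitely many such steps lead from $Z_1=X$ to $Z_0=S$. This proves $C^*(S)\subset C^*(X)$.

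Finally, a semicircular variable can be realized as a continuous function of a Haar unitary. So $C^*(S)$ embeds in the reduced $C^*$-algebra of $\F_m$, which has no projections other than $0$ and $1$ \cite{PV}. Its self-adjoint elements therefore have connected spectrum.
\end{proof}

\subsection{The critical point}

\begin{proof}[Proof of Corollary \ref{coro:critical}]
The number of rooted planar maps grows exponentially with the number of edges, so $\kappa_c>0$. Choose $c>0$ such that each variable occurs in a monomial of degree at least three with $|w_q|\ge c$. For $0<\kappa<\kappa_c$, Proposition \ref{prop:moments} gives
\[
M_{\kappa\overline W}(P)\le(\kappa c)^{-\deg P}
\]
for every monomial $P$. As $M_{\kappa\overline W}(x_1^2)\ge1$, we have $\kappa_c\le1/c$. By monotone convergence, the same bound holds at $\kappa=\kappa_c$. So $\kappa W$ satisfies (B1) for $|\kappa|\le\kappa_c$, and (B2) for $|\kappa|<\kappa_c$. We conclude with Theorems \ref{thm:vn} and \ref{thm:cstar}.
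\end{proof}

\appendix
\section{Proof of Lemma \ref{lem:bochner}}

\begin{proof}[Proof of Lemma \ref{lem:bochner}]
We differentiate with respect to $X''$ and then project onto $L_t$. The tuple $C=X'+B_t$ is free from $X''$, and $X_t=X''+C$. Consider polynomials $F$ in two families of variables $(x,c)$, where $\partial_i$ acts on $x_i$ only. In all norms and inner products they are evaluated at $(X'',C)$.

For a monomial $F$, let $\cL F=\sum_i\sum_{F=F_1x_iF_2x_iF_3}\tau(F_2(X'',C))F_1F_3$. For $p\in\mathbb C\langle x\rangle^m$, set
\[
\Delta^pF=\sum_i\partial_iF\#p_i-2\cL F .
\]
Let $\Delta''F\in L^2(\cA)$ be given by the same formula, with $\xi_i(X'')$ in place of $p_i$. By the facts recalled in Section \ref{section-2},
\begin{equation}\label{eq:ipp2}
\ps{\Delta''F}{G}=\sum_i\ps{\partial_iF}{\partial_iG}
\end{equation}
for all polynomials $F,G$ in $(x,c)$.

We use the commutation formula (compare \cite{Dab14})
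\begin{equation}\label{eq:commute}
\partial_j\Delta^pF=(\Delta^p\otimes\mathrm{id}+\mathrm{id}\otimes\Delta^p)\,\partial_jF+\sum_i\partial_iF\#\partial_jp_i .
\end{equation}
To check it, note that $\partial_j$ acts on a term $ap_ib$ either in $b$, or in $a$, or in $p_i$, and that it acts on a term $\tau(F_2)F_1F_3$ either in $F_3$ or in $F_1$.

Take the inner product of (\ref{eq:commute}) with $\partial_jF$, sum over $j$, and let $p$ run through the sequence given by (A2). For every $G$, $\Delta^pG$ tends to $\Delta''G$ in $L^2$. Using (\ref{eq:ipp2}) on the left-hand side, and in each tensor factor on the right-hand side, we obtain
\[
\|\Delta''F\|_2^2=\sum_{i,j}\Big(\|(\partial_i\otimes\mathrm{id})\partial_jF\|_2^2+\|(\mathrm{id}\otimes\partial_i)\partial_jF\|_2^2\Big)+\sum_{i,j}\ps{\partial_jF}{\partial_iF\#J_{ij}} .
\]
The operation $\#$ is the product of $\cA\overline\otimes\cA^{op}$, so the last sum is at most $K\sum_i\|\partial_iF\|_2^2$ in modulus.

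Now take $F(x,c)=f(x+c)$. The previous identity gives $\|\Delta''F\|_2^2\le\cH_t(f)+K\cE_t(f)$. Comparing (\ref{eq:ipp2}) for $G=g(x+c)$ with (\ref{eq:ipp}) shows that $\Delta_tf=e_t\Delta''F$. The lemma follows, since $e_t$ is a contraction.
\end{proof}

\end{document}
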